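# Distinguishing Strategically Transformed Samples in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent draws samples and turns each into a signal, and a principal who sees only the signals must decide whether the agent is good or bad. Zhang, Cheng and Conitzer proved that she can do so in the limit exactly when the directed total variation distance from the good distribution to the bad one is positive. Their proof rests on a Hall-type duality theorem.

We give a proof that needs no duality, only the triangle inequality and the weak law of large numbers. We also recover their duality theorem by a single least-squares argument, and with it their sample complexity bound, with the same constant.

## 1 Introduction

A clever plan can leave a dull record. An agent may decide what to report by an elaborate rule that changes every round. Once he is done, however, he has simply turned each kind of sample into each kind of signal some fraction of the time. To a principal who only counts signals, he might as well have fixed those fractions at the start.

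**Example.** A sawmill can cut a long log into a beam or into planks, and a short log only into planks. Logs are long with probability 0.6 at a good mill and 0.4 at a bad one. Suppose a bad mill receives 100 logs, of which 40 are long, and by some complicated plan makes 30 beams. Its output has the proportions given by the fixed rule "make a beam from three quarters of the long logs." Other logs or another plan would lead to another rule. But no fixed rule gives the bad mill more than 40% beams on average. So if the buyer asks for about 60% beams, the bad mill can pass only by receiving unusual logs.

We show that this reasoning works for any graph of allowed transformations. It proves the main theorem of Zhang, Cheng and Conitzer [10, Theorem 1], their necessary and sufficient condition for distinguishing two distributions. The whole proof consists of the proofs of Lemma 1 and Theorem 1 below.

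The original proof also yields a duality formula and a finite-sample bound [10, Proposition 1 and Theorem 3]. So that nothing is lost, we prove these as well, by an independent argument. We do not revisit the results of [10] on computational hardness, multiple types, or partially ordered signals.

### 1.1 Related Work

Zhang et al. [10] first show that directed total variation distance is always witnessed by a set of signals. To find the set, they take a best response in total variation, break ties by a second optimization, and rule out two kinds of rerouting. They then apply a concentration bound to the number of signals in the set. One can instead obtain the set from max-flow min-cut, or from Strassen's theorem [8] with deficiency (see Koperberg [7, Proposition 6]), but then the cited theorem does the work. Another route is through the general theory of testing convex sets of distributions against adaptive adversaries [3]. In contrast, our proof of Theorem 1 constructs no separating set or hyperplane, and uses no martingale or tail inequality.

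The ideas we use have been used elsewhere. Describing a manipulation by the joint frequencies of the original and altered symbols is part of the method of types. The closest use we know is by Barni and Tondi [1], continued by Tondi, Merhav and Barni [9], who study error exponents under a distortion budget. Requiring reports to have prescribed frequencies is the idea behind the linking mechanisms of Jackson and Sonnenschein [6]. Blanc et al. [2] compare adversaries who alter samples with adversaries who alter distributions, and inequality (1) below plays the role of their locality condition. Reading a tight set off a least-squares point is Fujishige's minimum-norm technique [4]. Our contribution is to show that the first of these ideas removes duality from the proof of the characterization, and that the last removes the tie-breaking and case analysis from the proof of duality. The impossibility half of Theorem 1 is the imitation argument of [10], written as one product.

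## 2 Preliminaries

We use the model of [10], in matrix notation. There are a finite sample space $S$, a finite signal space $\Sigma$, and a set $E\subseteq S\times\Sigma$ of allowed transformations. Every sample has at least one allowed signal. The agent draws $s^1,\dots,s^T$ i.i.d. from a good distribution $g$ or a bad distribution $b$, and submits signals $\sigma^1,\dots,\sigma^T$ with $(s^i,\sigma^i)\in E$. We write $\bar s$ and $\bar\sigma$ for the empirical distributions of these two sequences. A *policy* $f$ assigns an acceptance probability to each finite sequence of signals.

**Definition 1** (Reporting Strategies). A *strategy* is a nonnegative $S\times\Sigma$ matrix $R$, supported on $E$, whose rows sum to 1. It turns sample $s$ into signal $\sigma$ with probability $R(s,\sigma)$, and so turns a sample distribution $x$ into the signal distribution $xR$. A *non-adaptive* agent uses one strategy throughout. An *adaptive* agent uses a strategy $R_h$ depending on the history $h$ of his earlier signals. The best acceptance probabilities these agents can achieve with $T$ samples from $x$ are denoted $p_{\rm non}(f,x,T)$ and $p_{\rm ada}(f,x,T)$.

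**Definition 2** (Total Variation Distance). For distributions $\alpha,\beta$ on the same finite set,
$$d_{\rm TV}(\alpha,\beta)=\tfrac12\|\alpha-\beta\|_1=\max_A\big(\alpha(A)-\beta(A)\big).$$
The maximum is attained on the set where $\alpha>\beta$.

Since $\|xR-yR\|_1\le\sum_{s,\sigma}|x(s)-y(s)|\,R(s,\sigma)=\|x-y\|_1$, every strategy satisfies
$$d_{\rm TV}(xR,yR)\le d_{\rm TV}(x,y).\tag{1}$$

## 3 Basic Structural Results

In this section we recall the distance of [10] and state two independent facts. Only the first is needed for the main theorem. All proofs are in the appendices.

**Definition 3** (Directed Total Variation Distance). For distributions $x,y$ on $S$,
$$d_{\rm DTV}(x,y)=\max_Q\,\min_R\,d_{\rm TV}(xQ,yR),$$
where $Q$ and $R$ range over strategies. The extrema exist by compactness.

The first fact is the observation from the introduction. It concerns fixed sequences, so it does not matter how the signals were chosen.

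**Lemma 1** (Hindsight). *If $(s^i,\sigma^i)\in E$ for $i=1,\dots,T$, then $\bar\sigma=\bar sR$ for some strategy $R$.*

The second fact expresses the distance in terms of sets of signals.

**Definition 4** (Max Separation). For $A\subseteq\Sigma$, let ${\rm pre}(A)$ be the set of samples with an allowed signal in $A$, and let
$${\rm MaxSep}(x,y)=\max_{A\subseteq\Sigma}\big(x({\rm pre}(A))-y({\rm pre}(A))\big).$$

**Proposition 1** (Duality; [10, Proposition 1]). *For all distributions $x,y$ on $S$, we have $d_{\rm DTV}(x,y)={\rm MaxSep}(x,y)$.*

The idea of our proof is to let $y$ imitate $x$ in least squares. Moving a little mass from an exactly matched signal to an undersupplied one leaves total variation unchanged, which is why [10] has to break ties. The same move strictly lowers the sum of squares.

## 4 Separability and Sample Complexity in the General Case

We first state the characterization (Theorem 1), and then its finite-sample form (Theorem 2).

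Intuitively, the principal asks for signal frequencies that $g$ can produce and that no fixed strategy for $b$ comes close to. By Lemma 1, an adaptive agent has in effect applied a fixed strategy to $\bar s$. So a bad agent can pass only if $\bar s$ is far from $b$, and he has no control over $\bar s$.

**Theorem 1** (Separability in the Limit; [10, Theorem 1]). *Let $g$ and $b$ be distributions on $S$.*

*(i) If $d_{\rm DTV}(g,b)>0$, some policy $f$ satisfies*
$$\lim_{T\to\infty}\big(p_{\rm non}(f,g,T)-p_{\rm ada}(f,b,T)\big)=1.$$

*(ii) If $d_{\rm DTV}(g,b)=0$, every policy $f$ and every $T$ satisfy*
$$p_{\rm ada}(f,g,T)\le p_{\rm ada}(f,b,T)\quad\text{and}\quad p_{\rm non}(f,g,T)\le p_{\rm non}(f,b,T).$$

The policy just described checks the frequency of every signal, so the number of samples it needs may grow with the size of the spaces. To avoid this, the principal can count only the signals in the set given by Proposition 1, as in [10].

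**Theorem 2** (Sample Complexity; [10, Theorem 3]).

*(i) If $d_{\rm DTV}(g,b)\ge\epsilon>0$, some policy $f$ satisfies $p_{\rm non}(f,g,T)\ge1-\delta$ and $p_{\rm ada}(f,b,T)\le\delta$ whenever $\delta>0$ and $T\ge2\ln(1/\delta)/\epsilon^2$.*

*(ii) For each $\epsilon\in(0,1/2]$ there is an instance with $d_{\rm DTV}(g,b)=\epsilon$ in which $p_{\rm non}(f,g,T)-p_{\rm non}(f,b,T)<1/3$ for every $f$ and every $T\le1/(12\epsilon^2)$.*

Part (ii) is a worst-case bound, which is also what the proof in [10] establishes. It cannot hold for every instance: if samples cannot be altered, $g=(\epsilon,1-\epsilon)$ is distinguished from $b=(0,1)$ with $O(1/\epsilon)$ samples.

## 5 Future Research

Our proof of Theorem 1(i) uses independence only to make empirical frequencies converge. This suggests studying agents whose samples are dependent. There the characterization itself has to change, because a bad agent who can match the good agent's signal frequencies may be unable to match their correlations. It would be interesting to know what replaces $d_{\rm DTV}$ for samples generated by a Markov chain.

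## A Omitted Proofs From Section 3

*Proof of Lemma 1.* If $s$ occurs among the samples, let $R(s,\sigma)$ be the fraction of its occurrences that were turned into $\sigma$. Otherwise, let $R$ send $s$ to any allowed signal. Then $R$ is a strategy, and $\bar s(s)R(s,\sigma)$ is the fraction of rounds with $(s^i,\sigma^i)=(s,\sigma)$. Summing over $s$ gives $\bar sR=\bar\sigma$. ∎

*Proof of Proposition 1.* For any distribution $z$ on $S$, strategy $R$, and set $A\subseteq\Sigma$,
$$(zR)(A)\le z({\rm pre}(A)),\tag{2}$$
since only samples in ${\rm pre}(A)$ can be sent into $A$. Equality holds if $R$ always sends into $A$ each $s\in{\rm pre}(A)$ with $z(s)>0$. Given $A$, let $x$ use such a strategy $Q$. Then $d_{\rm TV}(xQ,yR)\ge x({\rm pre}(A))-y({\rm pre}(A))$ for every $R$. Hence $d_{\rm DTV}(x,y)\ge{\rm MaxSep}(x,y)$.

Conversely, let $\alpha=xQ$ attain the maximum in Definition 3, and choose $\beta=yR$ to minimize $\|\alpha-\beta\|_2^2$. Put $d=\alpha-\beta$ and $A=\{\sigma:d(\sigma)>0\}$.

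We claim that $\beta(A)=y({\rm pre}(A))$. Otherwise some $s$ with $y(s)>0$ has an allowed signal $\sigma\in A$, while $R(s,\tau)>0$ for some $\tau\notin A$. Rerouting mass $t\in(0,\,y(s)R(s,\tau)]$ from $\tau$ to $\sigma$ changes the sum of squares by
$$2t\,\big(t-d(\sigma)+d(\tau)\big).$$
Since $d(\sigma)>0\ge d(\tau)$, this is negative for small $t$, contradicting minimality. The claim and (2) now give
$$d_{\rm DTV}(x,y)\le d_{\rm TV}(\alpha,\beta)=\alpha(A)-\beta(A)\le x({\rm pre}(A))-y({\rm pre}(A))\le{\rm MaxSep}(x,y).\qquad∎$$

## B Omitted Proofs From Section 4

*Proof of Theorem 1.* For part (i), let $\epsilon=d_{\rm DTV}(g,b)$, and let $\alpha=gQ$ attain the maximum in Definition 3. The policy $f$ accepts iff $d_{\rm TV}(\alpha,\bar\sigma)<\epsilon/2$.

A good agent who always uses $Q$ sends i.i.d. signals from $\alpha$. So $p_{\rm non}(f,g,T)\to1$ by the weak law of large numbers.

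For a bad agent, fix any outcome of his samples and signals, and write $\bar\sigma=\bar sR$ by Lemma 1. The strategy $R$ depends on the outcome, but $d_{\rm TV}(\alpha,bR)\ge\epsilon$ holds for *every* strategy. By the triangle inequality and (1),
$$\epsilon\le d_{\rm TV}(\alpha,bR)\le d_{\rm TV}(\alpha,\bar sR)+d_{\rm TV}(\bar sR,bR)\le d_{\rm TV}(\alpha,\bar\sigma)+d_{\rm TV}(\bar s,b).$$
Acceptance therefore forces $d_{\rm TV}(\bar s,b)>\epsilon/2$, an event determined by the samples alone. By the weak law again,
$$p_{\rm ada}(f,b,T)\le\Pr\big[d_{\rm TV}(\bar s,b)>\epsilon/2\big]\to0.$$

For part (ii), $d_{\rm DTV}(g,b)=0$ lets us fix, for each strategy $Q$, a strategy $Q^*$ with $bQ^*=gQ$. If the good agent uses $Q_h$ after history $h$, let the bad agent use $Q_h^*$. Both then submit $(\sigma^1,\dots,\sigma^T)$ with probability
$$\prod_{i=1}^T\big(gQ_{(\sigma^1,\dots,\sigma^{i-1})}\big)(\sigma^i),$$
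so they are accepted with the same probability. The bad agent is non-adaptive whenever the good agent is, which gives both inequalities. ∎

*Proof of Theorem 2.* We use the same policy and hard instance as [10]. We also use Hoeffding's inequality [5]: the average of $T$ i.i.d. variables in $[0,1]$ exceeds its mean by at least $t>0$ with probability at most $e^{-2Tt^2}$, and the same bound holds below the mean.

For part (i), Proposition 1 gives a set $A$ whose preimage $P={\rm pre}(A)$ satisfies $g(P)-b(P)\ge\epsilon$. Accept iff $\bar\sigma(A)\ge g(P)-\epsilon/2$. Every agent has $\bar\sigma(A)\le\bar s(P)$, and the good agent achieves equality by always sending $P$ into $A$. So rejecting him requires $\bar s(P)<g(P)-\epsilon/2$, while accepting the bad agent requires $\bar s(P)\ge b(P)+\epsilon/2$. Under the respective distributions, each event has probability at most $e^{-T\epsilon^2/2}\le\delta$.

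For part (ii), let $S=\Sigma=\{1,2\}$ and $E=\{(1,1),(2,2)\}$, with $g=(\frac12+\epsilon,\frac12-\epsilon)$ and $b=(\frac12,\frac12)$. The only strategy is the identity. Hence $d_{\rm DTV}(g,b)=\epsilon$, and the acceptance probabilities differ by at most $D=d_{\rm TV}(g^{\otimes T},b^{\otimes T})$. By Cauchy–Schwarz,
$$4D^2\le\sum_{w\in S^T}\frac{\big(g^{\otimes T}(w)-b^{\otimes T}(w)\big)^2}{b^{\otimes T}(w)}=(1+4\epsilon^2)^T-1\le e^{1/3}-1<\frac49,$$
so $D<1/3$. ∎
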